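\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{On Ties and Monotonicity in Greedy Number Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segal-Halevi proved that, when numbers are partitioned by List Scheduling
or by Longest Processing Time, raising the inputs cannot lower the largest
or the smallest subset sum. We give a short proof in which a partition is
compared only with itself: as the inputs grow continuously, the partition
needs to change only at a tie, and breaking a tie differently does not
change the sums. The same proof applies to the Largest Differencing Method
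with two subsets.
\end{abstract}

\section{Introduction}
\emph{Number partitioning} asks to distribute positive numbers
$x_1,\ldots,x_n$ among $m\geq 2$ bins so that the bin sums are balanced.
Equivalently, independent jobs are to be distributed among $m$ identical
machines. Two greedy algorithms for this task go back to
\citet{graham1966,graham1969}:
\begin{itemize}
\item \emph{List Scheduling} (LS) starts with empty bins, takes the inputs
in the given order, and adds each one to a bin of minimum current sum.
\item \emph{Longest Processing Time} (LPT) does the same, but takes the
inputs in weakly decreasing order.
\end{itemize}
Graham observed that, under precedence constraints, shortening the jobs may
lengthen a list schedule. \citet{segalhalevi2021} asked whether such
\emph{anomalies} occur in plain number partitioning, and gave the following
name to their absence. Here $\x\geqq\y$ means that $x_j\geq y_j$ for every
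$j\in[n]$.

\begin{definition}
A partitioning algorithm is \emph{value-monotone} if, for every number of
bins and all $\x\geqq\y$, replacing the input $\y$ by $\x$ decreases neither
the largest nor the smallest bin sum of the output.
\end{definition}

He proved the next two theorems.

\begin{theorem}
\label{thm:ls}
LS is value-monotone.
\end{theorem}

\begin{theorem}
\label{thm:lpt}
LPT is value-monotone.
\end{theorem}

Both would be obvious if the algorithm returned the same partition for $\x$
and for $\y$. Our proof reduces everything to that obvious case. An example
shows how.

\begin{example}[numbers from \citet{segalhalevi2021}]
Run LS with two bins on $18,10,u,4$, and let $u$ grow from $6$ to $9$.
\begin{itemize}
\item For $6\leq u\leq 8$, LS may return $(18),(10,u,4)$.
The sums grow from $18,20$ to $18,22$.
\item For $8\leq u\leq 9$, LS may return $(18,4),(10,u)$.
The sums grow from $22,18$ to $22,19$.
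\end{itemize}
At $u=8$ the last input meets two bins of equal sum, and either choice gives
the sums $18$ and $22$.
\qed
\end{example}

The proof uses so little about the algorithm that it also covers the
\emph{Largest Differencing Method} (LDM) of \citet{karmarkar1982}. This
answers one part of the first open question of \citet{segalhalevi2021}.

\begin{proposition}
\label{prop:ldm}
For $m=2$, LDM is value-monotone.
\end{proposition}

\textbf{Section \ref{sec:proof}} contains the proofs, which are valid for
all positive real inputs and every tie-breaking rule.
\textbf{Section \ref{sec:related}} compares them with earlier arguments,
including a short one from queueing theory.

\section{Value Monotonicity}
\label{sec:proof}
For an input $\z$ and a set $S\subseteq[n]$, write
$\z(S):=\sum_{j\in S}z_j$. A \emph{run} of an algorithm is the record of its
choices. It refers to the inputs by index, so it determines a partition of
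$[n]$. A run is \emph{legal for $\z$} if the algorithm can make these
choices on input $\z$, with ties broken in any way.

\subsection{List Scheduling}
Two facts can be read off the rule of LS.
\begin{enumerate}
\item[(a)] \emph{All runs that are legal for $\z$ end with the same multiset
of bin sums.} Indeed, step $j$ replaces a smallest member $s$ of the current
multiset by $s+z_j$, whichever bin is used.
\item[(b)] \emph{The legality of a given run amounts to a fixed list of
inequalities $\z(S)\leq\z(T)$.} At each step, $S$ is the current content of
the chosen bin and $T$ is that of any other bin.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:ls}]
Let $\x\geqq\y$, and move the input along the segment $\z=\y+t(\x-\y)$,
$0\leq t\leq 1$. Each subset sum $\z(S)$ is an affine function of $t$, and
two distinct affine functions meet at most once. Cut the segment at all of
these finitely many meeting points. It suffices to compare the two ends
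$\x'\geqq\y'$ of a single piece.

Run the algorithm on the midpoint of the piece. There is no meeting point
inside the piece, so every inequality $\z(S)\leq\z(T)$ that holds at the
midpoint holds at both ends. By (b) this run is legal for both $\x'$ and
$\y'$, so by (a) its partition gives the algorithm's sums for both. Every
bin $B$ of this partition satisfies $\x'(B)\geq\y'(B)$. Hence neither the
largest nor the smallest sum decreases.
\end{proof}

Along each piece every bin sum weakly grows, and at each cut the sums are
merely permuted. So the proof also gives the stronger form in
\citet[Lemmas 1 and 2]{segalhalevi2021}: after renumbering the bins,
\emph{every} sum for $\x$ is at least the corresponding sum for $\y$.

Nothing about the algorithm was used except (a) and (b). It remains to check
these two facts for LPT and LDM.

\subsection{Longest Processing Time}
\begin{proof}[Proof of Theorem \ref{thm:lpt}]
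A run now also records the order in which the inputs are taken. All legal
orders give the same sequence of values, so (a) still holds. The order is
legal exactly when $z_j\leq z_i$ whenever $i$ is taken before $j$, so (b)
still holds.
\end{proof}

\subsection{Largest Differencing}
For $m=2$, LDM keeps a list of pairs $(A,B)$ of index sets, where all the
sets in the list are disjoint. The \emph{gap} of a pair is $\z(A)-\z(B)$.
\begin{enumerate}
\item Start with the pairs $(\{j\},\emptyset)$ for $j\in[n]$.
\item While at least two pairs remain, remove a pair $(A,B)$ of largest gap,
then a pair $(C,D)$ of largest remaining gap, and insert
$(A\cup D,B\cup C)$.
\item Return the two sets of the last pair.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:ldm}]
However ties are broken, each step replaces the two largest members of the
multiset of gaps by their nonnegative difference. So the final gap $d$
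depends only on $\z$, and so do the two sums $(\z([n])\pm d)/2$. This is
(a). Legality consists of weak inequalities between gaps, and
$\z(C)-\z(D)\leq\z(A)-\z(B)$ is the same as $\z(B\cup C)\leq\z(A\cup D)$.
This is (b).
\end{proof}

\section{Related Work: Queues and Continuity}
\label{sec:related}
The proof of \citet{segalhalevi2021} follows two runs of LS side by side. It
maintains by induction a matching between their bins, and repairs this
matching through a case analysis. For LPT he adds a second argument, which
splits the increase of an input at the points where it equals another input.
That step is the closest ancestor of our proof. The observation here is that
splitting at ties between \emph{subset sums} makes the matching argument
unnecessary.

The simplest earlier argument that we know comes from queueing theory. LS is
a first-come-first-served queue with $m$ servers in which all customers
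arrive together. Its sorted load vector therefore obeys the recursion
$\mathbf{w}_j=\operatorname{sort}(\mathbf{w}_{j-1}+x_j\mathbf{e}_1)$ of
\citet{kiefer1955}. Sorting preserves the coordinatewise order, so induction
shows that the sorted loads for $\x$ stay above those for $\y$ at every
step. This argument is spelled out by \citet[Section 2]{connor2015}; see
also \citet{jacobs1972} for comparisons of such queues. It implies
Theorem \ref{thm:ls}, and one more use of the fact about sorting gives
Theorem \ref{thm:lpt}.

The queueing argument also takes only a few lines, and we claim no saving in
length over it. The saving is in what must be shown about the algorithm.
Fact (a) is already needed to write the recursion down, and fact (b)
restates the rule. The remaining work in both earlier proofs is to find an
order relation between two different runs and to show that each step
preserves it. That work, including the fact about sorting, is replaced here
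by the fact that two lines cross at most once. This is also why the proof
extends to LDM, whose step is a subtraction and does not preserve the order
of the gaps.

The general connection between continuity and the absence of anomalies is
not new. It appears in the theory of stochastic scheduling policies
\citep{mohring1984,mohring2000}. Likewise, perturbation analysis of
discrete-event systems uses the idea that performance varies continuously
when the order of simultaneous events is immaterial \citep{glasserman1991},
and related structural conditions yield monotonicity \citep{glasserman1992}.
Our proof is an elementary instance of this idea, and relies on no result
from these works.

\section{Future Work}
Two of the directions proposed by \citet{segalhalevi2021} lead to settings
in which our verification of (a) breaks down. They are not settled here.

\paragraph{1.} With $m\geq 3$ bins, LDM ranks partial partitions by the
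difference between their largest and smallest sums. Two tied partial
partitions may then differ in their middle sums. Is there a natural multiway
differencing rule that satisfies (a) and (b)?

\paragraph{2.} With machine speeds or cardinality constraints, tied bins
need not be interchangeable. Can the size of an anomaly in these settings be
bounded in terms of the effect of tie-breaking?

\end{document}
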